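\documentclass[reqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\plan}[1]{\mathsf{#1}}

\begin{document}

\title{The Advice Complexity of Online Interval Selection with Revoking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online interval selection with revoking, $n$ intervals arrive in adversarial order, and an algorithm keeps a set of disjoint intervals, from which it may discard at any time. We show that $n/2\pm O(\log n)$ bits of advice are necessary and sufficient for an optimal solution. The upper bound comes from a randomized algorithm that is optimal with probability at least $2^{-(n-1)/2}$, which is best possible for every odd $n$. For weighted intervals, and for independent sets in arbitrary graphs, the answer is $(\log_2 3)\,n/3\pm O(\log n)$, by an online version of the Moon--Moser theorem. Finally, for unweighted inputs with optimum $k$, as $k$ and $n/k$ tend to infinity, a competitive ratio of $\rho$ takes $(\beta+o(1))\,k\log_2(n/k)$ bits, where $\beta=\max\{0,\rho-1/2\}$ for arbitrary lengths and $\beta=\max\{0,\rho-2/3,2\rho-3/2\}$ for unit lengths.
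\end{abstract}

\section{Introduction}

An input to the Online Interval Selection problem is a sequence of closed intervals $I_1,\dots,I_n$, revealed one at a time in an order chosen by an adversary. We allow \emph{revoking}: after step $t$ the algorithm holds a set $H_t\subseteq H_{t-1}\cup\{I_t\}$ of pairwise disjoint intervals, where $H_0=\emptyset$. Thus an interval that is rejected or revoked is lost for good. The goal is to maximize the size of $H_n$, or its total weight in the weighted version. Intervals are unweighted unless stated otherwise.

An algorithm has \emph{competitive ratio} $\rho$ if it always obtains a $\rho$ fraction of the optimum, up to an additive constant. An algorithm with \emph{advice} may read bits from a tape written by an oracle that knows the whole input. Its \emph{advice complexity} is the largest number of bits it reads on inputs of length at most $n$, see the survey \cite{survey}. Logarithms are to base $2$.

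Without revoking, the role of advice is well understood. Optimality requires $n-1$ bits \cite{Kov}, and Boyar, Favrholdt, Kudahl and Mikkelsen \cite{BFKM} found the advice complexity of every competitive ratio up to $O(\log n)$ bits. Both papers use the name disjoint path allocation. The latter also shows that intervals are then exactly as hard as independent sets in arbitrary graphs. Revoking changes the problem considerably. Deterministic algorithms still have no constant ratio \cite{BK}, but randomized ones do \cite{AA,EHR}. Kov\'a\v{c}ov\'a \cite{Kov} gave linear lower and upper bounds on the advice needed for optimality, also with revoking.\footnote{Our account of \cite{Kov} follows its abstract, which states asymptotic tightness. We do not compare constants with that paper.} Komm, Kr\'alovi\v{c}, Kr\'alovi\v{c} and Kudahl \cite{KKKK} gave lower bounds with revoking for arbitrary graphs.

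Our starting point is the recent paper of Li, Lavasani and Pankratov \cite{LLP}, who showed that about $n/4$ bits are needed with revoking already on a simple chain of unit intervals. One bit per interval always suffices. We ask how much of this information revoking can replace.

Our main result is that it replaces exactly one half: the advice complexity of optimality is $n/2\pm O(\log n)$ (Theorem~\ref{thm:main}). For weighted intervals it is $(\log 3)\,n/3\pm O(\log n)$, about $0.528\,n$, and the same holds for independent sets in arbitrary graphs under vertex arrivals (Theorem~\ref{thm:graphs}). Hence, with revoking, unweighted intervals are strictly easier than graphs. The second result rests on an online version of the theorem of Moon and Moser \cite{MM} that a graph has at most $3^{n/3}$ maximal independent sets: one online algorithm outputs each of them with probability at least $3^{-n/3}$. We then turn to approximation. For inputs with optimum $k\le n/2$, we determine up to $O(k)$ bits the advice needed to select any given number of intervals, both for arbitrary lengths and for unit lengths (Theorem~\ref{thm:tradeoff}).

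The first two upper bounds share a method. We design a randomized algorithm whose probability of success decays by a fixed factor per arrival. Since a lost interval cannot be recovered, the algorithm has to reserve probability for all possible futures at once. We record these reserves in a polynomial, and each arrival then comes down to an inequality between small polynomials.

Several ingredients come from earlier work. All our lower bounds are guessing arguments in the style of \cite{guess}. Those for optimality are short and we claim no novelty for them; the one for graphs uses the layers of \cite{KKKK}. The stacks of intervals that we use follow the streaming lower bounds of Emek, Halld\'orsson and Ros\'en \cite{EHR}, where the thresholds $1/2$ and $2/3$ also appear. The rule $\plan{Cut}$ in Section~\ref{sec:tradeoff} is adapted from the streaming algorithm of Cabello and P\'erez-Lantero \cite{CP}.

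Two questions remain open. For optimality on unit intervals, the coefficient of $n$ lies between $1/4$, by \cite{LLP}, and $1/2$. Also, Theorem~\ref{thm:tradeoff} does not give the leading term when $k$ is proportional to $n$.

\section{Optimal selection of unweighted intervals}

\begin{theorem}\label{thm:main}
There is a randomized algorithm with revoking that, for every $n\ge1$ and every sequence of $n$ intervals, ends with an optimal solution with probability at least $2^{-(n-1)/2}$. No algorithm can guarantee more than $2^{-\lfloor (n-1)/2\rfloor}$. The advice complexity of optimal interval selection with revoking is $n/2\pm O(\log n)$.
\end{theorem}

We begin with two standard facts that connect probability with advice; see \cite{guess,BKKK} for arguments of this kind. An \emph{item} is an interval, or a vertex in Section~\ref{sec:graphs}.

\begin{lemma}\label{lem:advice}
{\rm (a)} Suppose a random input contains $h$ groups of $q$ pairwise conflicting items. After each group has arrived, one of its items is \emph{chosen} uniformly and independently of the past. Then an algorithm without advice ends with at least $g$ chosen items with probability at most $\binom hg q^{-g}$. An algorithm that always does so needs at least $g\log q-\log\binom hg$ bits of advice.

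{\rm (b)} Suppose that for each length $n$ there are $M=2^{n^{O(1)}}$ cases, and a randomized algorithm succeeds in each with probability at least $p=p(n)$. Then $\log(1/p)+O(\log n)$ bits of advice suffice to succeed in every case.
\end{lemma}

\begin{proof}
(a) When the choice is made, the algorithm holds at most one item of the group, and it can never acquire another. So it is right on $g$ specified groups with probability at most $q^{-g}$. Take a union bound over the sets of $g$ groups. An algorithm with $b$ bits of advice is a family of $2^b$ algorithms without advice, so a second union bound gives the last claim.

(b) Fix the random choices of the algorithm $r=\lfloor (\ln M)/p\rfloor+1$ times independently. As $M(1-p)^r<1$, some list of $r$ deterministic algorithms covers all cases. The oracle writes $n$ and an index into the list.
\end{proof}

We describe distributions by multilinear polynomials $P$ with nonnegative coefficients and one variable per item. A monomial stands for the set $U$ of its variables, and its coefficient $P_U$ is the \emph{mass} of $U$. In particular, the constant term is the mass of the empty set. Let $|P|$ be the total mass. Write $P\succeq Q$ if $Q$ is obtained from $P$ by moving mass from sets to their subsets and by discarding mass. This relation is transitive. It is preserved under sums, and under multiplication by a nonnegative polynomial in other variables.

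\begin{lemma}\label{lem:move}
Let $I$ be the arriving item. Suppose that all monomials of $Q_1,\dots,Q_r$ are feasible solutions, and that
\[
\lambda P\ \succeq\ (Q_1+\dots+Q_r)\big|_{I=1}.
\]
Suppose that, for every $U$, the algorithm is in a certain state and holds $U$ with probability $\alpha P_U$. Then it can process $I$ so that, for every $i$ and $U'$, it passes from this state to a new state $i$ and holds $U'$ with probability $(\alpha/\lambda)(Q_i)_{U'}$.
\end{lemma}

\begin{proof}
Let $\varphi(U,V)$ be the mass moved from $U$ to $V\subseteq U$. When holding $U$, the algorithm revokes down to $V$ with probability $\varphi(U,V)/(\lambda P_U)$. With the remaining probability it gives up and rejects everything from now on. From $V$, it picks a pair $(i,U')$ with $U'\setminus\{I\}=V$, with probability proportional to $(Q_i)_{U'}$. It accepts $I$ if $I\in U'$.
\end{proof}

For the rest of this section, let $\lambda=\sqrt2$ and $\omega=\lambda-1$. A \emph{configuration} $\cC$ is a set of \emph{blocks} of the four kinds in Table~\ref{tab:blocks}, made of intervals that have arrived, such that intervals in different blocks are disjoint. Let $P(\cC)$ be the product of the polynomials of the blocks. All its monomials are feasible.

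\begin{table}[ht!]
\centering
\caption{The four kinds of blocks.}\label{tab:blocks}
\begin{tabular}{|l|l|c|c|}
\hline
block & intervals & polynomial & total mass\\
\hline
wall & one interval $W$ & $W/\lambda$ & $1/\lambda$\\
\hline
light single & one interval $J$ & $J+\omega$ & $\lambda$\\
\hline
heavy single & one interval $J$ & $\lambda J$ & $\lambda$\\
\hline
pair & $A,B$ that meet, neither containing the other & $A+B$ & $2$\\
\hline
\end{tabular}
\end{table}

A wall is an interval to which the algorithm has committed. The other intervals of $\cC$ are \emph{candidates}. Heavy singles and pairs are \emph{heavy blocks}. To \emph{promote} a block means to make it a heavy single if it is a light single, and to leave it unchanged otherwise. Removing the walls from the real line leaves open intervals, which we call \emph{rooms}.

For the analysis, fix the entire input. A \emph{witness} for $\cC$ at time $t$ is an optimal solution $O$ of the entire input that contains all walls, such that every member of $O$ among $I_1,\dots,I_t$ appears in $\cC$. We say that $\cC$ is \emph{good at time $t$} if
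\begin{itemize}
\item it has a witness at time $t$, and
\item every room contains a heavy block or an interval that arrives after time $t$.
\end{itemize}
The second condition will pay for the small mass of the walls. The next proposition is the heart of the proof.

\begin{proposition}\label{prop:step}
For every configuration $\cC$ and new interval $I$, there is a finite list $\cL(\cC,I)$ of configurations, made of intervals of $\cC$ and $I$ and computed only by comparing their endpoints, such that:

{\rm (a)} $\lambda P(\cC)\succeq\sum_{\cD\in\cL(\cC,I)}P(\cD)\big|_{I=1}$;

{\rm (b)} on any input with $I_t=I$, if $\cC$ is good at time $t-1$, then some $\cD\in\cL(\cC,I)$ is good at time $t$.
\end{proposition}

\begin{proof}
We use induction on the number of candidates, and apply the first case that fits. When checking (a), we omit the factors of unchanged blocks. When checking (b), a witness for $\cC$ always means one at time $t-1$.

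\medskip
(i) \emph{$I$ meets a wall.} The list consists of $\cC$, and (a) is trivial. Since $I$ is in no witness and in no room, (b) holds.

\medskip
From now on, $I$ lies in a room $R$. The other rooms will not change, so their condition stays true.

\medskip
(ii) \emph{$I$ contains a candidate $J$.} The list consists of $\cC$ with the block of $J$ promoted. Part (a) follows from $\lambda(J+\omega)\succeq\lambda J$. For (b), replace $I$ by $J$ in a witness if necessary, and note that $R$ has a heavy block.

\medskip
(iii) \emph{$I$ is contained in a candidate $J$.} Let $\cC'$ be $\cC$ without $J$; if $J$ was in a pair, its partner becomes a light single. Set $\cL(\cC,I)=\cL(\cC',I)$. We have $P(\cC)\succeq P(\cC')$, because a single has mass at least $1$ and $A+J\succeq A+\omega$. Moreover, $\cC'$ is good at time $t-1$: we can replace $J$ by $I$ in a witness, and $R$ contains $I$. Both parts follow by induction.

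\medskip
From now on, every candidate that meets $I$ contains exactly one endpoint of $I$. Hence $I$ meets at most two blocks. Call an interval \emph{forced} if it belongs to every witness for $\cC$. Say that $Y$ \emph{sticks out of $X$ on the left} if they meet, and $Y$ both starts and ends strictly before $X$ does. We use the following fact and its mirror image.
\begin{quote}
$(*)$ Let each of $X,Y$ be $I$ or a candidate in $R$. Suppose $X$ is forced, $Y$ sticks out of $X$ on the left, and every interval of $\cC\cup\{I\}$ that meets $Y$ also meets $X$. Then some interval arriving after time $t$ lies in $R$, to the left of $X$.
\end{quote}
Indeed, let $O$ be a witness. Replacing $X$ by $Y$ cannot give another witness, so $Y$ meets some $Z\in O\setminus\{X\}$. As $Z$ is disjoint from $X$, it is not in $\cC\cup\{I\}$, and so it arrives after time $t$. It meets $Y$ and avoids $X$ and all walls, so it lies in $R$, to the left of $X$.

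\medskip
(iv) \emph{$I$ meets no block.} The list consists of $\cC$ with $I$ added as a heavy single. Part (a) holds with equality. Every witness remains a witness and $R$ has a heavy block, which gives (b).

\medskip
(v) \emph{$I$ meets only a single $J$.} The list consists of $\cC$ with this single replaced by the pair $\{I,J\}$. Part (a) holds since $\lambda\cdot\lambda J\succeq\lambda(J+\omega)\succeq J+1$. Part (b) is as in (iv).

\medskip
(vi) \emph{$I$ meets both intervals of a pair $\{A,B\}$, and no other block.} Rename $A,B,I$ as $L,M,N$ from left to right. The list has two members. In $\cD_1$ the pair is replaced by the pair $\{L,N\}$, and in $\cD_2$ by the wall $M$. We have
\[
\lambda(A+B)\succeq (L+N+M/\lambda)\big|_{I=1},
\]
since $A$ and $B$ each have mass at most $1$ on the right, the rest is constant, and $2+1/\lambda\le2\lambda$.

If some witness avoids $M$, then $\cD_1$ is good. Otherwise $M$ is forced, and every witness is a witness for $\cD_2$ at time $t$. By $(*)$, applied with $Y=L$ and with $Y=N$, both new rooms contain a future interval. So $\cD_2$ is good.

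\medskip
(vii) \emph{$I$ meets all intervals of two blocks.} The list has two members. In $\cD_1$ the left block is promoted, and in $\cD_2$ the two blocks are replaced by the wall $I$. Let $F$ and $G$ be the polynomials of the left and right blocks, and let $F^+$ be that of the promoted block. Then $\lambda F\succeq F^++\omega|F|$. This is clear for a heavy block, and is an equality for a light single. Since $|F|,|G|\ge\lambda$ and $2\omega\ge1/\lambda$,
\[
\lambda FG\succeq F^+G+\omega|F||G|\succeq F^+G+1/\lambda ,
\]
which is (a).

If some witness avoids $I$, then $\cD_1$ is good. Otherwise $I$ is forced, and every witness avoids both blocks, so it is a witness for $\cD_2$ at time $t$. Apply $(*)$ with $X=I$ and an interval $Y$ of each block. It shows that $\cD_2$ is good.

\medskip
(viii) \emph{$I$ meets $B$ but not $A$, for some pair $\{A,B\}$.} This is the only remaining case. By symmetry, assume that $A$ lies to the left of $I$. Then $A$ sticks out of $B$ on the left, and $I$ sticks out of $B$ on the right. Let $\cC'$ be $\cC$ with the pair replaced by the light single $A$. Let $\cD$ be $\cC$ with the pair replaced by the wall $B$, and with the other block that meets $I$, if any, promoted. The list is $\cL(\cC',I)$ together with $\cD$.

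For (a), suppose first that $I$ meets no light single of $\cC$. Since $\lambda\omega+1/\lambda\le\lambda$,
\[
\lambda(A+B)\succeq\lambda(A+\omega)+B/\lambda .
\]
Thus $\lambda P(\cC)\succeq\lambda P(\cC')+P(\cD)$, and we conclude by induction. Now suppose that $I$ meets a light single $J$. Then $\cL(\cC',I)$ is given by (v), and we need
\[
\lambda(A+B)(J+\omega)\succeq(A+\omega)(J+1)+BJ .
\]
This is the sum of $\lambda A(J+\omega)\succeq A(J+1)$ and
\[
\lambda B(J+\omega)=BJ+\omega BJ+\lambda\omega B\succeq BJ+\omega J+\omega .
\]

For (b), if some witness avoids $B$, then $\cC'$ is good at time $t-1$, because $R$ contains $I$. We conclude by induction. Otherwise $B$ is forced. Every witness then avoids $A$ and $I$, so it is a witness for $\cD$ at time $t$. The room to the left of $B$ contains a future interval, by $(*)$ with $Y=A$. If $I$ meets another block, that block is heavy in $\cD$ and lies in the room to the right of $B$. If not, this room contains a future interval, by $(*)$ with $Y=I$. So $\cD$ is good.
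\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The algorithm starts from the empty configuration $\cC_0$, with $P(\cC_0)=1$. In step $t$, it uses Lemma~\ref{lem:move} and Proposition~\ref{prop:step}(a) to pass to some $\cC_t\in\cL(\cC_{t-1},I_t)$. By induction, it follows any given sequence $\cC_0,\dots,\cC_n$ of this kind and ends with the set $U$ with probability $\lambda^{-n}P(\cC_n)_U$.

The configuration $\cC_0$ is good at time $0$. By Proposition~\ref{prop:step}(b), some sequence ends with a configuration $\cC_n$ that is good at time $n$. Its witness uses only intervals of $\cC_n$, and at most one from each block. Therefore every set with exactly one interval from each block is optimal. In the total mass of these sets, a wall contributes a factor $1/\lambda$, a light single a factor $1$, and a heavy block a factor of at least $\lambda$. If there are $w$ walls, then there are $w+1$ rooms. No interval arrives after time $n$, so each room has a heavy block. The probability of success is thus at least
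\[
\lambda^{-n}\cdot\lambda^{-w}\cdot\lambda^{w+1}=2^{-(n-1)/2}.
\]
Only the order of the endpoints matters, and there are at most $(2n)^{2n}$ such orders, with ties allowed. By Lemma~\ref{lem:advice}(b), $n/2+O(\log n)$ bits suffice.

For the lower bound, let $h=\lfloor(n-1)/2\rfloor$. We play $h$ rounds, each inside an open window. In a round we present $[s_1,f_1]$ and $[s_2,f_2]$ with $s_1<s_2<f_1<f_2$, and choose one at random. The next window is $(f_1,f_2)$ if the first is chosen, and $(s_1,s_2)$ otherwise. We finish with one interval in the last window. This interval is contained in every unchosen interval, so together with the chosen ones it forms the unique optimum. If $n$ is even, add an isolated interval. Now apply Lemma~\ref{lem:advice}(a) with $q=2$ and $g=h$.
\end{proof}

\section{Weighted intervals and general graphs}\label{sec:graphs}

The exchanges used above fail when intervals have weights. Instead, we aim at every maximal solution, and this can be done in any graph. Vertices arrive one by one, together with their edges to earlier vertices. The algorithm holds an independent set and may revoke. Weights are nonnegative.

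\begin{theorem}\label{thm:graphs}
There is a randomized algorithm with revoking that, for every graph $G$ on $n$ vertices and every arrival order, ends with each maximal independent set of $G$ with probability at least $3^{-n/3}$. With revoking, the advice complexity of optimality is $(\log 3)\,n/3\pm O(\log n)$ for weighted interval selection, and for weighted or unweighted independent set in arbitrary graphs.
\end{theorem}

In this section, let $\lambda=3^{1/3}$ and $\omega=\lambda-1\approx0.442$. For a connected graph $F$, define
\[
c(F)=\begin{cases}\omega & \text{if $F$ is a single vertex},\\ \lambda^2-2 & \text{if $F$ is a single edge},\\ 0&\text{otherwise}.\end{cases}
\]
For any other graph, let $c(F)$ be the product over its components, with $c(\emptyset)=1$. Since $0<\lambda^2-2<\omega^2$, deleting one vertex at a time gives
\begin{equation}\label{eq:mono}
c(F)\le\omega\,c(F')\qquad\text{for every proper induced subgraph $F'$ of $F$.}
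\end{equation}
Let $N[U]$ consist of $U$ and its neighbors, and put
\[
P(G)=\sum_{U\text{ independent}}c(G-N[U])\prod_{x\in U}x .
\]
Every maximal independent set has mass $1$ in $P(G)$.

\begin{lemma}\label{lem:mass}
If $F$ has at least three vertices, then $\omega|P(F)|\ge1$.
\end{lemma}

\begin{proof}
As $\omega(2+\omega)=\lambda^2-1>1$, it is enough to show that $|P(F)|\ge2+\omega$. This is clear if $F$ has at least three maximal independent sets. If it has only one, then it has no edges, and $|P(F)|=(1+\omega)^{|V(F)|}\ge3$.

Suppose it has exactly two, $M_1$ and $M_2$. They cover all vertices, so we may assume $|M_1|\ge2$. Take $x\in M_1\setminus M_2$ and $y\in M_1\setminus\{x\}$. The vertex $x$ is adjacent to every vertex of $M_2\setminus M_1$, since otherwise there would be a third maximal independent set. So $F-N[M_1\setminus\{y\}]$ is the single vertex $y$, and $M_1\setminus\{y\}$ has mass $\omega$.
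\end{proof}

\begin{proposition}\label{prop:graph}
If $G+v$ is obtained from $G$ by adding a vertex $v$ with any set of neighbors, then $\lambda P(G)\succeq P(G+v)\big|_{v=1}$.
\end{proposition}

\begin{proof}
Group the independent sets of $G$ by their part $U$ outside the neighborhood of $v$. We move mass only within groups. Fix $U$, let $F=G-N[U]$, and let $T$ be the set of neighbors of $v$ in $F$. The group consists of the sets $U\cup W$, where $W\subseteq T$ is independent.

If $W\neq\emptyset$, then $U\cup W$ has mass $c(F-N[W])$ in both $P(G)$ and $P(G+v)$. In $\lambda P(G)$ it therefore has a surplus of $\omega\,c(F-N[W])$, which we move to $U$. In $P(G+v)$, the sets $U$ and $U\cup\{v\}$ have masses $c(F+v)$ and $c(F-T)$. It remains to prove
\begin{equation}\label{eq:key}
c(F+v)+c(F-T)\ \le\ \lambda\,c(F)+\omega\sum_{\substack{\emptyset\ne W\subseteq T\\ W\text{ independent}}}c(F-N[W]).
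\end{equation}

Suppose some $x\in T$ has a neighbor in $F-T$. Let $W$ be a maximal independent subset of $T$ that contains $x$. Then $F-N[W]$ is a proper induced subgraph of $F-T$. By \eqref{eq:mono}, we have $c(F-T)\le\omega\,c(F-N[W])$ and $c(F+v)\le c(F)$. This gives \eqref{eq:key}.

Otherwise no edge joins $T$ to $F-T$, and $c(F-T)$ is a common factor of all terms. So we may assume $V(F)=T$, and \eqref{eq:key} becomes
\[
c(F+v)+1\le c(F)+\omega|P(F)| .
\]
If $F$ is empty, both sides equal $\lambda$. If $F$ is a single vertex, both equal $\lambda^2-1$. For larger $F$ the left side is $1$. If $F$ has two vertices, then $|P(F)|=\lambda^2$ and $c(F)\ge\lambda^2-2$, so the right side is at least $\lambda^3-2=1$. If $F$ has more vertices, use Lemma~\ref{lem:mass}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:graphs}]
By Lemma~\ref{lem:move} and Proposition~\ref{prop:graph}, an algorithm can end with each set $U$ with probability at least $\lambda^{-n}P(G)_U$. This is $3^{-n/3}$ when $U$ is maximal. For any weights, some optimal solution is maximal. There are at most $2^{n^2}$ pairs $(G,U)$, so Lemma~\ref{lem:advice}(b) gives all the upper bounds.

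For weighted intervals, play $h=\lfloor(n-1)/3\rfloor$ rounds. In a window $(s_0,f_4)$, take $s_0<s<f_1<f_2<f_3<f_4$, and present $[s,f_j]$ with weight $j$, for $j=1,2,3$. Choose an index $i$ at random and continue in $(f_i,f_{i+1})$. Finish with an interval of weight $4$ in the last window. An interval with $j>i$ contains this heavier interval, so no optimal solution uses it. Among the other intervals, those from different rounds are disjoint. Hence the optimal solution contains all chosen intervals.

For unweighted graphs, present $h$ triangles and then one more vertex. After each triangle, choose one of its vertices at random, and join the other two to all later vertices. The chosen vertices and the last vertex form the only independent set of size $h+1$, which is the maximum. In both cases, Lemma~\ref{lem:advice}(a) gives a lower bound of $h\log3$.
\end{proof}

We remark that the probabilities in Theorem~\ref{thm:graphs} sum to at most $1$, which recovers the bound of $3^{n/3}$ on the number of maximal independent sets.

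\section{The trade-off between advice and competitive ratio}\label{sec:tradeoff}

We return to unweighted intervals. Consider inputs with at most $n$ intervals and optimum $k$. Let $b(n,k,d)$ be the least number of advice bits with which a revoking algorithm that knows $n,k,d$ always ends with at least $k-d$ intervals. Let $b_{\rm unit}(n,k,d)$ be the same quantity for unit intervals. Write $h(k)=\lfloor(k-1)/2\rfloor$.

\begin{theorem}\label{thm:tradeoff}
For all integers $0\le d<k\le n/2$,
\begin{align*}
b(n,k,d)&=\max\{0,\ h(k)-d\}\cdot\log(n/k)\pm O(k),\\
b_{\rm unit}(n,k,d)&=\max\{0,\ \lfloor k/3\rfloor-d,\ h(k)-2d\}\cdot\log(n/k)\pm O(k).
\end{align*}
\end{theorem}

The formulas in the abstract follow by taking $d=(1-\rho)k+O(1)$, since writing down $n,k,d$ costs only $O(\log n)$ bits. In both upper bounds, the oracle names a few intervals explicitly. The algorithm finds the others with $O(k)$ bits in total, by one-directional revoking similar to that studied in \cite{BK,LLP}.

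For arbitrary lengths, the advice is a \emph{plan}. This is an online procedure built from the following rules, where $\Pi,\Pi_1,\Pi_2$ are plans.
\begin{itemize}
\item $\plan{Stop}$ rejects everything.
\item $\plan{Left}(\Pi)$ holds the interval $J$ with the smallest right endpoint so far, with ties going to the earlier arrival. Whenever $J$ changes, it revokes all other intervals and starts a fresh copy of $\Pi$. Later intervals lying to the right of $J$ are passed to $\Pi$. The rule $\plan{Right}(\Pi)$ is the mirror image.
\item $\plan{Pin}(t,\Pi_1,\Pi_2)$ rejects the first $t-1$ intervals it receives and keeps the next one, $J$. Later intervals to the left of $J$ go to $\Pi_1$, and those to the right go to $\Pi_2$.
\item $\plan{Cut}(\Pi_1,\Pi_2)$ rejects intervals until one misses the intersection of all earlier ones. Let $p$ be the point of that intersection nearest to this interval. From this interval on, those to the left of $p$ go to $\Pi_1$, and those to the right go to $\Pi_2$.
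\end{itemize}
Here left and right are strict, and all other intervals are rejected. The \emph{size} of a plan is the number of its rules other than $\plan{Stop}$.

\begin{lemma}\label{lem:plan}
Let $k,g\ge0$ be integers, and let a sequence $\sigma$ contain $k$ disjoint intervals. There is a plan of size at most $k$ that ends on $\sigma$ with at least $\min\{k,\lfloor k/2\rfloor+1+g\}$ intervals. It has at most $g$ pins, whose parameters $t$ sum to at most the length of $\sigma$.
\end{lemma}

\begin{proof}
We use induction on $k$, with $\plan{Stop}$ for $k=0$. The bounds on the size and on the parameters will be immediate, since subplans receive disjoint subsequences and a pin passes on none of its first $t$ intervals. Note that $\lfloor k/2\rfloor+1+h(k)=k$.

Suppose $g\ge h(k)$, so that we need $k$ intervals. Take $k$ disjoint intervals in $\sigma$. We may replace the leftmost by the interval $J$ with which $\plan{Left}$ ends on $\sigma$. If $k\ge2$, we may likewise replace the rightmost by the one with which $\plan{Right}$ ends. Consider the first of these $k$ intervals to arrive. If it is the leftmost, use $\plan{Left}(\Pi)$. The last copy of $\Pi$ receives the other $k-1$ intervals, and we take $\Pi$ from the induction hypothesis for the sequence this copy receives. The rightmost case is symmetric. Otherwise, it has $k_1\ge1$ of the intervals on its left and $k_2\ge1$ on its right, with $k_1+k_2=k-1$. We pin it and recurse on both sides, using at most $1+h(k_1)+h(k_2)\le h(k)$ pins.

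Suppose $g<h(k)$, so that $k\ge3$. Let $p$ be the point that $\plan{Cut}$ computes on $\sigma$. Let $\sigma_1$ and $\sigma_2$ consist of the intervals to the left and to the right of $p$. They avoid the prefix that $\plan{Cut}$ rejects, and together they contain $k-1$ disjoint intervals. By symmetry, assume that the interval that triggers the cut is in $\sigma_2$. Then $p$ is the right endpoint of an interval in the prefix.

If $\sigma_1$ is empty, then $p$ is the smallest right endpoint in $\sigma$. So $\plan{Left}(\Pi)$ passes exactly $\sigma_2$ to the last copy of $\Pi$. By induction it obtains $1+\min\{k-1,\lfloor(k-1)/2\rfloor+1+g\}$ intervals, which is enough.

Otherwise, pick $k_1,k_2\ge1$ with $k_1+k_2=k-1$ such that $\sigma_i$ contains $k_i$ disjoint intervals, and use $\plan{Cut}$. If $g\ge h(k_1)+h(k_2)$, we obtain $k-1$ intervals, which is enough as $g<h(k)$. If not, write $g=g_1+g_2$ with $0\le g_i\le h(k_i)$. We obtain at least
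\[
\sum_{i=1}^2\big(\lfloor k_i/2\rfloor+1+g_i\big)\ge\frac{k+1}2+g
\]
intervals, and hence at least $\lfloor k/2\rfloor+1+g$.
\end{proof}

For unit intervals, define the \emph{class} of $[x,x+1]$ to be $\lfloor x\rfloor$. Intervals of the same class meet, and intervals whose classes differ by at least $2$ do not. In particular, at most $2k$ classes occur in the input. Two members of a set $O$ of disjoint intervals are \emph{neighbors} if their classes are consecutive. A member is \emph{early} if it has two neighbors and arrives before both.

\begin{lemma}\label{lem:delete}
From any set of $k$ disjoint unit intervals in the input, one can delete at most $d$ so that at most $\max\{0,\lfloor k/3\rfloor-d,h(k)-2d\}$ early members remain.
\end{lemma}

\begin{proof}
A deletion never creates an early member, and two early members are never neighbors. Link two early members if they have a common neighbor. This splits them into paths, of sizes $c_1,c_2,\dots$, say. The $i$th path and its neighbors make up $2c_i+1$ members, and these sets are disjoint for different paths. Since $3\lceil c_i/2\rceil\le 2c_i+1$, we get
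\[
\sum_i c_i\le h(k)\qquad\text{and}\qquad\sum_i\lceil c_i/2\rceil\le\lfloor k/3\rfloor .
\]
Deleting a common neighbor makes two members cease to be early, and we can do this $a=\sum_i\lfloor c_i/2\rfloor$ times. If $d\le a$, at most $h(k)-2d$ early members remain. Otherwise, use the other $d-a$ deletions on early members. This leaves at most $\max\{0,\sum_i\lceil c_i/2\rceil-d\}$ of them.
\end{proof}

\begin{lemma}\label{lem:unit}
Let $O$ be a set of disjoint intervals in an input of unit intervals. An algorithm can end with $|O|$ intervals if, when a class first occurs, it is given $O(1)$ bits and, if the class has an early member of $O$, the position of that member among the arrivals in the class.
\end{lemma}

\begin{proof}
The bits say whether the class has a member of $O$. If so, they also say, for each side, whether this member has no neighbor, an earlier neighbor, or a later neighbor there. Classes without a member are ignored.

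In the class of an early member, only that member is \emph{wanted}. In any other class there is at most one later neighbor. An arriving interval is wanted there if the class holds nothing, or if there is a later neighbor and the new interval is farther from its side than the held one. The algorithm accepts a wanted interval unless it meets the interval held in the class of an earlier neighbor. On accepting, it revokes all conflicting intervals.

We claim that from the arrival of any $X\in O$ onward, the class of $X$ always holds an interval that is disjoint from the later neighbors of $X$. We use induction on the arrival time of $X$. The classes of its earlier neighbors hold intervals disjoint from $X$, so $X$ is accepted if it is wanted. If it is not wanted, its class already holds an interval at least as far from the later neighbor, if there is one. So the claim holds when $X$ arrives.

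Replacements within the class preserve the claim. The class of a later neighbor never causes a revocation in the class of $X$. The class of an earlier neighbor always holds an interval by now, and replaces it only by intervals farther from the class of $X$. So it causes no such revocation either.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tradeoff}]
In each of the two formulas, let $g$ denote the coefficient of $\log(n/k)$.

\emph{Upper bounds.} For arbitrary lengths, the oracle writes the plan from Lemma~\ref{lem:plan}, which obtains at least $k-d$ intervals. For unit lengths, it applies Lemma~\ref{lem:delete} to an optimal solution, and writes the information in Lemma~\ref{lem:unit}, with the positions listed first, in the order in which they are needed. In both cases the advice consists of $O(k)$ bits and a list of at most $g$ positive integers with sum at most $n$. As $g\le k\le n/2$, the list takes
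\[
\log\binom ng+O(k)\le g\log(n/k)+O(k)
\]
bits.

\emph{Lower bounds.} Assume $g>0$, and let $q=\lfloor n/k\rfloor$ and $h=h(k)$. Each input below consists of $k$ cliques, namely \emph{stacks} of $q$ intervals and single intervals called \emph{markers}. So it has at most $n$ intervals. After each stack arrives, one of its intervals is chosen at random. The chosen intervals and the markers will be disjoint, so the optimum is $k$. We show that a solution of size $k-d$ contains at least $g$ chosen intervals. Lemma~\ref{lem:advice}(a) then gives the bound $g\log q-k\ge g\log(n/k)-2k$.

For arbitrary lengths, play $h$ rounds. In a window $(s_0,f_{q+1})$, present the stack $[s_1,f_1],\dots,[s_q,f_q]$, where
\[
s_0<s_1<\dots<s_q<f_1<\dots<f_q<f_{q+1}.
\]
If $[s_i,f_i]$ is chosen, put a marker in $(s_{i-1},s_i)$ and continue in $(f_i,f_{i+1})$. Put $k-2h\ge1$ disjoint markers in the last window. Every unchosen interval contains one of the $k-h$ markers. Hence a solution of size $k-d$ has at least $h-d$ chosen intervals.

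For unit lengths, we use a gadget with $c$ stacks and $c+1$ markers. Let $\delta_j=(2q)^{-j}$ and $y_1=0$. Stack $j$ has left endpoints $y_j+i\delta_j$, for $1\le i\le q$. Let $x_j$ be the chosen one, and set $y_{j+1}=x_j+2+\delta_j/2$. After the stacks, present a marker $M_j$ with right endpoint $x_j-\delta_j/2$ for each $j\le c$, and a marker $M_{c+1}$ with left endpoint $x_c+1+\delta_c/2$. Since $q\delta_{j+1}=\delta_j/2$, the left endpoint of $M_{j+1}$ lies in $(x_j+1,x_j+1+\delta_j)$ for every $j\le c$. So the markers and the chosen intervals are disjoint, while every unchosen interval of stack $j$ meets $M_j$ or $M_{j+1}$.

Suppose a solution misses $z$ chosen intervals of the gadget. For each of these stacks, it has no interval from the stack or lacks an adjacent marker. A marker is adjacent to at most two stacks, so the solution falls at least $\lceil z/2\rceil$ short of $2c+1$. We use either one gadget with $c=h$, or $\lfloor k/3\rfloor$ distant gadgets with $c=1$, and add isolated markers to make the optimum $k$. A solution of size $k-d$ has at least $h-2d$ chosen intervals in the first input, and at least $\lfloor k/3\rfloor-d$ in the second. One of these numbers is $g$.
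\end{proof}

\end{document}
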